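# How Often Does the Top-K List Change in a Data Stream with Flexible Sliding Windows?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how often the set of the $k$ items of highest max-frequency changes during a stream of length $n$. For a fixed window or exponential decay there are $O(n)$ changes. We show that this fails for max-frequency: for every sufficiently large $k$ and every $n\ge k^2$, some stream causes $n\cdot 2^{\Omega(\sqrt{\log k})}$ changes, however ties are broken. When ties go to the longer window, we prove that every stream causes $O(nk^{1/4})$ changes, and at most $5n$ on average over $k=1,\dots,K$. We do not close the gap between the two worst-case bounds, but we identify what closing it involves. The worst case is $n^{1+o(1)}$ if and only if the planar $k$-set conjecture holds for integer points with polynomially bounded coordinates. Finally, a list that lies between the top-$k$ and the top-$2k$ can always be maintained with at most $10n$ insertions.

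## Categories and Subject Descriptors

H.2.8 [Database applications]: Data mining

## General Terms

Algorithms, Theory

## Keywords

Data stream mining, top-k frequent items, max-frequency, k-sets

## 1. INTRODUCTION

A system that monitors the most frequent items of a stream has work to do whenever a new item joins its list. It may raise an alert, install a filter or send an update to a client. In this paper we ask how often this happens. We call the total number of entries into the top-$k$ list the *churn* of the stream.

For the two traditional measures of recent frequency the answer is immediate. Under exponential decay only the arriving item moves relative to the others. In a window of fixed length only the arriving and the expiring item do. With ties broken by a fixed order, there are at most two entries per arrival.

The max-frequency of Calders *et al.* [5, 6] behaves differently. It measures each item in its own best window, so different items fade at different rates, and one item can pass another while neither arrives. Lam and Calders [12] introduced the top-$k$ problem for this measure. Their memory lower bound rests on this effect: a forgotten item rises to second place while only another item arrives. These works concern the size of the summary. Stable top-$k$ outputs for arbitrary changing weights have been studied by Cohen *et al.* [7]. To our knowledge, the churn caused by max-frequency itself has not been considered. The trivial bound is $nk$.

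The question turns out to be geometric. A *$k$-set* of a planar point set is a subset of $k$ points cut off by a line. Erdős *et al.* [9] conjectured that $N$ points have at most $N^{1+o(1)}$ $k$-sets for each $k$. Tóth [15] and Nivasch [13] constructed sets with $N2^{\Omega(\sqrt{\log N})}$ of them. Dey [8] proved the upper bound $O(Nk^{1/3})$, and a recent preprint [14] lowers the exponent $4/3$ for halving lines by an unspecified constant. The reciprocal of a max-frequency is piecewise linear in time, so the closest existing tools are the bounds for levels of line segments [1, 8], which also have the exponent $1/3$.

It is less clear that a stream can be as complicated as a point set, because a line of slope $1/c$ has to be paid for with $c$ arrivals. We prove the following results.

- Every configuration with many $k$-sets on a polynomial grid can be simulated by a stream. For large $k$ and $n\ge k^2$ this gives churn $n2^{\Omega(\sqrt{\log k})}$ with $O(k)$ distinct items, under any tie-breaking rule. So the churn per arrival is not bounded by any power of $\log k$ (Theorem 2).
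- Such values of $k$ are exceptional. With ties going to the longer window, as in all the remaining results, the churn of any stream averaged over $k=1,\dots,K$ is at most $5n$ (Theorem 3).
- For every $k$ the churn is $O(nk^{1/4})$. We get below the exponent $1/3$ by using the fact that the list is observed only at integer times (Theorem 4).
- The worst-case churn is $n^{1+o(1)}$ if and only if the $k$-set conjecture holds on polynomial grids (Theorem 5 and Corollary 1).

Section 2 gives the definitions. Section 3 proves the lower bound, the upper bounds and the equivalence. Section 4 shows how some slack in $k$ yields a stable list, and Section 5 concludes. The results are theoretical, and we report no experiments.

## 2. BACKGROUND AND PRELIMINARIES

A stream is a sequence $S=s_1s_2\dots s_n$ of items. *Step* $t$ leads from time $t-1$ to time $t$. Table 1 lists our notation, most of which follows [12].

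**Table 1: Summary of Notations**

| Notation | Description |
|---|---|
| $S_{j,t}$, $S_t$ | the window $s_j\dots s_t$, and the prefix $S_{1,t}$ |
| $count(s,A)$ | the number of occurrences of $s$ in $A$ |
| $freq(s,A)$ | $count(s,A)$ divided by the length of $A$ |
| $Top_k(t)$ | the top-$k$ list at time $t$, as a set |
| $R_k(S)$ | the churn of $S$ |
| $F(N,G)$, $F(G)$ | the largest turnover per line of a sweep |

**DEFINITION 1 (MAX-FREQUENCY [5]).** *The max-frequency of $s$ at time $t$ is*
$$MaxFreq(s,S_t)=\max_{1\le j\le t}freq(s,S_{j,t}).$$
*The least maximizing $j$ is the maximal border $MB(s,S_t)$.*

If $s$ has occurred, its maximal border is an occurrence of $s$. Different items therefore have different maximal borders.

**DEFINITION 2 (CHURN).** *Rank the items of $S_t$ by decreasing max-frequency, with ties going to the earlier maximal border. Let $Top_k(t)$ be the set of the first $k$ items, or of all items if there are fewer. The churn is*
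$$R_k(S)=\sum_{t=1}^n|Top_k(t)\setminus Top_k(t-1)|.$$

The item $s_t$ is always first at time $t$. An entry of any other item at step $t$ is called *silent*. For example, let $S=bbcaccc$. At time 5 the items $a$ and $b$ have max-frequencies $1/2$ and $2/5$. At time 7 they have $1/4$ and $2/7$. So $b$ has replaced $a$ in the top-2 list although only $c$ has arrived.

We need one direction of the known characterization of borders.

**THEOREM 1 (CALDERS ET AL. [5]).** *If $j=MB(s,S_{t'})$ and $j'<j\le t\le t'$, then $freq(s,S_{j',j-1})<freq(s,S_{j,t})$.*

We use $k$-sets in the following dual form.

**DEFINITION 3 (SWEEP).** *Let $P$ be a finite set of lines $u=\alpha+\beta z$. A sweep is a sequence of points $p_i=(z_i,u_i)$ with strictly increasing $z_i$, none on a line of $P$, all having the same number $\kappa$ of lines above them. Its turnover is the number of pairs $(\ell,i)$ such that $\ell$ is above $p_i$ but not above $p_{i-1}$.*

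*$F(N,G)$ is the least $F\ge1$ such that the turnover is at most $F|P|$ whenever $P$ has at most $N$ lines, all with integer coefficients in $[-G,G]$. We put $F(G)=\max_N F(N,G)$.*

A sweep is *integral of size $G$* if it has at most $G$ lines, all coefficients and point coordinates are integers in $[-G,G]$, and all slopes are nonnegative.

**LEMMA 1.** *A sweep of positive turnover in lines with integer coefficients in $[-G,G]$ can be replaced by an integral sweep of size $O(G^4)$ with the same number of lines and the same turnover.*

**PROOF.** We may take $G$ to be an integer. The shear $u\mapsto u+Gz$ puts the slopes in $[0,2G]$. The abscissae of crossings lie in $[-2G,2G]$ and have denominators at most $2G$. They cut the $z$-axis into open intervals of length at least $1/(4G^2)$.

After a small perturbation every $z_i$ lies in such an interval. Points in one interval have the same lines above them, so we keep only one per interval. We move its abscissa, within the interval, to a multiple of $1/D$ in $[-2G-1,2G+1]$, where $D=5G^2$. Now scale $z$ by $D$ and $u$ by $2D$. The lines take even values at integer abscissae, so an odd ordinate separates the $\kappa$ highest from the rest. All the numbers are $O(G^4)$. $\square$

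To relate $F$ to $k$-sets, represent each line by the point $(\beta,\alpha)$. The lines above a point of a sweep form a $\kappa$-set. If no three representing points are collinear, the set of the $\kappa$ highest lines changes by one exchange at a time and never repeats. The largest turnover is then one less than the number of $\kappa$-sets cut off from above.

Collinearities can be removed at polynomial cost. In an integral sweep of size $G$ with $N$ lines, multiply the coefficients and ordinates by $N^2(G+1)$. Adding integers from $[0,N^2)$ to the coefficients now moves no line across a point. Choose these integers line by line. Each earlier pair excludes at most $N^2$ of the $N^4$ choices, so a choice always remains.

Finally, a sweep with coefficients in $[-G,G]$ and turnover at least $G^\varepsilon N$ has $G^\varepsilon\le N\le 9G^2$, since turnover is at most $N^2$. Hence the statement $F(G)=G^{o(1)}$ is equivalent to the **$k$-set conjecture on polynomial grids**: for every fixed $d$, any $N$ points in general position with integer coordinates in $[-N^d,N^d]$ have at most $N^{1+o(1)}$ $k$-sets for each $k$.

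## 3. THEORETICAL RESULTS

We first construct sweeps with large turnover and turn them into streams. We then go in the other direction, and bound the churn by viewing a stream as a changing set of lines.

### 3.1 Sweeps with Large Turnover

The following construction is a dual variant of that of Nivasch [13], whose precision was made polynomial by Kovács and Tóth [11]. The bound is theirs. We include a proof because we need it with integer coefficients.

**LEMMA 2.** $F(G)\ge 2^{\Omega(\sqrt{\log G})}$ *for large $G$.*

**PROOF.** Fix $H\ge1$ and put $a=2^H$. For $h=0,\dots,H$ we build a sweep $\Gamma_h$ with $N_h$ lines and turnover at least $(2a)^h$, such that:

- the slopes are integers in $[0,2^h]$;
- the lines of slope $0$ and those of slope $2^h$ have the same set of $a^h$ intercepts;
- all intercepts and point coordinates are integers of absolute value at most $\rho_h$.

$\Gamma_0$ has the lines $u=0$ and $u=z$, the points $(-2,-1)$ and $(2,1)$, and $\rho_0=2$.

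For $h\ge1$ put $d=2^{h-1}$, $\rho=\rho_{h-1}$, $\sigma=4d\rho$, and $\zeta_i=(2i-2a+1)\sigma$ for $0\le i<2a$. Let $\Gamma_h$ be the union of $2a$ copies of $\Gamma_{h-1}$, where copy $i$ is the image under
$$(z,u)\mapsto\begin{cases}(z+\zeta_i,\ u+d\zeta_i)& i\text{ even},\\ (z+\zeta_i,\ u+dz+d\zeta_i)& i\text{ odd}.\end{cases}$$
In the coordinate $v=u-dz$, the line $u=\alpha+\beta z$ becomes $v=\alpha+(\beta-d)(z-\zeta_i)$ in an even copy and $v=\alpha+\beta(z-\zeta_i)$ in an odd copy. So all copies share the same $a^{h-1}$ lines of slope $d$. Any other line belongs to one copy only, since it has $|v|\le\rho$ at its own $\zeta_i$ and $|v|\ge2\sigma-\rho$ at all the others.

The points of copy $i$ satisfy $|z-\zeta_i|\le\rho$ and $|v|\le2d\rho$. At their abscissae, an unshared line of copy $l\ne i$ has $|v|\ge2\sigma-2\rho>2d\rho$. It passes above them exactly when $l$ is even and $l>i$, or $l$ is odd and $l<i$. For every $i$ there are $a-1$ such values of $l$. So all points have equally many lines above them, and the turnover is at least $2a$ times that of $\Gamma_{h-1}$.

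The second property follows from $\zeta_{2a-1-i}=-\zeta_i$. The third holds with $\rho_h=2ad\sigma\le2a^3\rho$, so $\rho_H=2^{O(H^2)}$. The recurrence $N_h=2a(N_{h-1}-a^{h-1})+a^{h-1}$ gives $N_h=2a^h+(2^h-1)a^{h-1}$. Thus $N_H\le3a^H$, and the turnover per line is at least $2^H/3$. $\square$

### 3.2 Streams with Large Churn

We will represent a line by an item with many occurrences. To recover the cost of these occurrences, we play the same sweep at many places and let the copies share their lines. The next lemma supplies the places. Its digit construction is in the spirit of the examples of sets with small projections in the arithmetic Kakeya problem [10].

**LEMMA 3.** *Let $C,m$ be positive integers and $Z=4Cm$. There is a set $E$ of $Z^3/64$ integer points $(\xi,y)$ with distinct $\xi\in[0,Z^3)$ and with $0\le y\le Z^3/C$, such that:*

*(a) any two of them satisfy $|y-y'|\le3|\xi-\xi'|/C$;*

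*(b) for every integer $c\in[2C,\,2C+C/m]$, the set $\Pi_c=\{\xi-cy:(\xi,y)\in E\}$ has at most $8C^3$ elements, all of absolute value less than $Z^3$.*

**PROOF.** Take all points
$$\xi=\sum_{i=0}^2(w_i+2Cq_i)Z^i,\qquad y=\sum_{i=0}^2q_iZ^i,\qquad 0\le w_i<C,\quad 0\le q_i<m.$$
For two choices of the digits, let $i$ be the highest index at which they differ. Let $D$ be the absolute difference of their values of $w_i+2Cq_i$. Then $D\ge\max(1,C|q_i-q_i'|)$. The lower digits contribute between $0$ and $Z^i/2$ to $\xi$, and between $0$ and $Z^i/(4C)$ to $y$. Hence
$$|\xi-\xi'|\ge DZ^i/2,\qquad |y-y'|\le 5DZ^i/(4C).$$
This proves (a), and shows that there are $(Cm)^3=Z^3/64$ distinct values of $\xi$. For (b), write $\xi-cy=\sum_i(w_i-(c-2C)q_i)Z^i$. Each of the three coefficients is an integer in $(-C,C)$. $\square$

**THEOREM 2.** *For every sufficiently large $k$ and every $n\ge k^2$ there is a stream $S$ of length $n$ over $O(k)$ items with*
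$$R_k(S)=\Omega\big(n\,F(k^{1/200})\big),\qquad\text{and hence}\qquad R_k(S)\ge n\,2^{\Omega(\sqrt{\log k})}.$$
*This holds for every way of breaking ties.*

**PROOF.** By Lemmas 1 and 2 there is an integral sweep of size $G=O(k^{1/50})$, $G\ge2$, with $N$ lines and turnover $X=N\,F(k^{1/200})$. Let $(z_i,u_i)$ be its points, each with $\kappa$ lines above it.

*Parameters.* For an integer $m\ge40G^4$ put
$$W=20mG^2,\quad B=WG,\quad C=2mBG,\quad Z=4Cm,\quad T=WZ^3,\quad \Delta=\Big\lfloor\frac{W}{200N}\Big\rfloor.$$
Then $C=40m^2G^4\le m^3$ and $\Delta\ge W/(400N)$. The ratio $T/C$ is a constant times $m^8G^{10}$. It is $O(G^{42})=o(k)$ for $m=40G^4$, and it at most doubles when $m$ increases by one. We can therefore fix $m$ with
$$200\,T/C\le k\le400\,T/C.$$
Let $Y$ be a multiple of $4W$ nearest to $2k$. Then $k\le Y\le3k$, $T/C\le Y/200$ and $W\le Y/10^4$. Let $E$ be the set of Lemma 3.

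We first build one period of the stream, with positions numbered from $-4CY$. It uses *heavy* items, *light* items and one *padding* item. The padding item fills all positions not otherwise assigned.

*Checkpoints.* For every $e=(\xi,y)\in E$ and every point $(z_i,u_i)$ of the sweep, define a checkpoint $(x,\tau)$ by
$$x=W\xi+4mG\,z_i+u_i,\qquad \tau=Y+1+Wy+z_i/B.$$
We have $|x-W\xi|\le W/4$ and $|\tau-Y|\le Y/100$. For fixed $e$ the integer $x$ increases with $i$, and any two checkpoints differ in $x$ by at least 10.

Call an item *hot* at $(x,\tau)$ if its max-frequency after position $x-1$ exceeds $1/\tau$. Equivalently, some window from a position $j'$ to $x-1$ contains $c'$ of its occurrences, where $j'+c'\tau>x$. If exactly $k$ items are hot, they form the top-$k$ list under any tie-breaking rule.

*Heavy items.* Number the lines of the sweep by $\nu=0,\dots,N-1$. For the line $u=\alpha+\beta z$ with number $\nu$, and for each $r=0,\dots,\Delta-1$, choose the integer $\delta\in[0,W)$ with
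$$\alpha-\delta\equiv\nu\Delta+r\pmod W,$$
and put $c=2C+B\beta+\delta$. We call $(\alpha,c)$ a *type*. Since $B\beta+\delta\le2BG=C/m$, Lemma 3(b) applies to $c$, and $c\le3C$.

For every type and every $\pi\in\Pi_c$, create a heavy item with $c$ occurrences, the first at position
$$j=\alpha+W\pi-c(Y+1).$$
We have $j\equiv\alpha-\delta\pmod W$, so these positions are all different. The number of heavy items is $L\le8C^3\Delta N\le T/C\le Y/200$, where the middle inequality uses $C\le m^3$.

For $1\le g<c$, put the $g$-th further occurrence at a free position in $(j+(g-1)Y/2,\ j+gY/2]$. There always is one, because such an interval holds at most three occurrences of each heavy item and $3L<Y/2$. Since $|\alpha+W\pi|\le2T\le CY/100$, all heavy occurrences lie in $[-4CY,-3Y)$, before every checkpoint.

The window starting at the $g$-th further occurrence starts no later than $j+g\tau$ and holds $c-g$ occurrences. So a heavy item is hot exactly when $j+c\tau>x$. Using $2C/B=4mG$, we find
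$$j+c\tau-x=W\big(\pi-(\xi-cy)\big)+(\alpha+\beta z_i-u_i)+\frac{\delta z_i}{B}.\tag{1}$$
The middle term is a nonzero integer of absolute value at most $G^2+2G<W-1$. The last term has absolute value less than 1. Therefore an item with $\pi>\xi-cy$ is hot, and an item with $\pi<\xi-cy$ is not. The item with $\pi=\xi-cy$ is hot exactly when its line is above $(z_i,u_i)$.

It follows that, over the checkpoints of one $e$, heavy items turn from not hot to hot $\Delta X$ times. Meanwhile the number of hot heavy items stays equal to
$$h=\Delta\kappa+\sum_{\text{types }(\alpha,c)}|\{\pi\in\Pi_c:\pi>\xi-cy\}|.$$

Next compare checkpoints of $e$ and $e'$, where $\xi<\xi'$. By Lemma 3(a), $\xi-cy$ and $\xi'-cy'$ differ by at most $10(\xi'-\xi)$. Also $x'-x\ge W(\xi'-\xi)/2$. Thus
$$|h-h'|\le10\Delta N(\xi'-\xi)\le\frac{x'-x}{10},\qquad |\tau-\tau'|\le\frac{6(x'-x)}{C}+1.$$
The final bounds also hold for two checkpoints of the same $e$. So any two checkpoints with $x<x'$ satisfy
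$$|h-h'|+\tfrac12|\tau-\tau'|+2\le\tfrac12(x'-x).\tag{2}$$

*Light items.* We use these to bring the number of hot items to exactly $k$. If position $j$ is declared light, it holds the light item named $j\bmod2Y$. Occurrences of one light item are at least $2Y>\tau$ apart. The number of hot light items is therefore the number of light positions in $(x-\tau,x)$.

A *round* with anchor $x_0$ consists of the positions $[x_0-2Y,\ x_0+Y/2)$. It *serves* the checkpoints with $x\in[x_0+Y/4,\ x_0+Y/2)$. We take the anchors congruent to $W/2+lY/4$ modulo $5Y/2$, for one $l\in\{0,\dots,9\}$. For each $e$ there is a value of $l$ for which a single round serves all its checkpoints. Fix $l$ so that this happens for at least $|E|/10$ points $e$. Keep only the rounds that serve a checkpoint. They are disjoint and lie in $[-3Y,T+Y]$.

In the part $[x_0-2Y,x_0)$ of each round, declare the even positions light. At a served checkpoint, $x-\tau$ lies in $(x_0-2Y,\ x_0-Y/4)$. So the padding item is hot, and the interval $(x-\tau,x_0)$ holds $(\tau-x+x_0)/2+\theta$ light positions, where $|\theta|\le1$. Exactly $k$ items are hot if the number of light positions in $[x_0,x)$ is the integer
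$$U=\frac{x-x_0}{2}+\Big(k-\frac\tau2-h-1-\theta\Big).$$
The bracket has absolute value at most $Y/8\le(x-x_0)/2$, so $0\le U\le x-x_0$. By (2), consecutive checkpoints of the round satisfy $0\le U'-U\le x'-x$. We can therefore declare positions light from left to right so that all these requirements are met.

*Counting.* At every served checkpoint the hot items form the top-$k$ list. The churn is thus at least
$$\Delta X\cdot\frac{Z^3}{640}=\Omega(TX/N).$$
End the period with $6CY$ padding positions after position $T+Y$. Its length is at most $11CY$, which is $O(T)$ and at most $k^2$.

Now repeat the period. In any suffix of a sequence of complete periods, each heavy or light item has frequency at most $1/(2Y)<1/\tau$. Earlier periods therefore do not affect which items are hot. For $n\ge k^2$, complete periods fill at least half of the stream, so the churn is $\Omega(nX/N)$. Lemma 2 gives the second bound. $\square$

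A consequence is that an algorithm which writes out every change of the exact list cannot have amortized update time polylogarithmic in $k$. Taking $n=k^2$ also rules out time polylogarithmic in $n$.

### 3.3 The Churn for a Typical k

For the upper bounds, fix a stream of length $n$. To a window that starts at an occurrence $j$ of $s$ and holds $c$ occurrences of $s$, we attach the line
$$x\mapsto\frac{x-j+1}{c}.$$
Its value at the end of the window is the reciprocal of the frequency. Let $\ell_{s,t}$ be the line of the window from $MB(s,S_t)$ to $t$.

Choose $\eta\in(0,1)$ so small that no two of these finitely many lines cross in any interval $(t,t+\eta]$ with $t$ an integer. Write $\ell\prec_t\ell'$ if $\ell$ is lower than $\ell'$ at $t+\eta$. By our tie-breaking rules, $\ell_{s,t}$ is the $\prec_t$-least line among the windows of $s$ ending at $t$, and the items are ranked by $\prec_t$. Counts never decrease, and the counts of $s$ change only when $s$ arrives. Hence
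$$\ell_{s,t'}\preceq_{t'}\ell_{s,t}\ \text{ for }t'\ge t,\qquad\quad \ell_{s,t-1}\preceq_{t-1}\ell_{s,t}\ \text{ for }s\ne s_t.\tag{3}$$

A *switch* is a pair $(s,t)$ such that $s$ first occurs at $t$ or $\ell_{s,t}\ne\ell_{s,t-1}$. We say that $b\ne s_t$ *overtakes* $a$ at step $t$ if $a$ precedes $b$ at time $t-1$ and follows it at time $t$.

**LEMMA 4.** *(a) There are at most $2n$ switches, and an item never returns to a line that it has left.*

*(b) If $b$ overtakes $a$ at step $t$, then $\ell_{a,t-1}\prec_{t-1}\ell_{b,t}$ and $\ell_{b,t}\prec_t\ell_{a,t-1}$. Moreover, $b$ precedes $a$ at every time $t'\ge t$ with $\ell_{a,t'}=\ell_{a,t-1}$.*

**PROOF.** (a) At most $n$ switches have $s=s_t$. The old line cannot return, because the count of its window has grown.

Suppose that $s\ne s_t$ switches from the border $j$ to $j'$. By (3) the new line is higher than the old one at $t-1+\eta$ and lower at $t+\eta$. So it has the larger count, and $j'<j$. From $freq(s,S_{j',t})\ge freq(s,S_{j,t})$ we get $freq(s,S_{j',j-1})\ge freq(s,S_{j,t})$. By Theorem 1, $j$ is never the maximal border again. Each position therefore accounts for at most one such switch.

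(b) By (3) and the definition of overtaking,
$$\ell_{a,t-1}\prec_{t-1}\ell_{b,t-1}\preceq_{t-1}\ell_{b,t},\qquad \ell_{b,t}\prec_t\ell_{a,t}\preceq_t\ell_{a,t-1}.$$
Two lines cross only once, so $\ell_{b,t'}\preceq_{t'}\ell_{b,t}\prec_{t'}\ell_{a,t-1}$ for all $t'\ge t$. $\square$

The next result is a stream analogue of the bound of Alon and Győri [4] on the number of $(\le K)$-sets.

**THEOREM 3.** *For every stream of length $n$ and every $K\ge1$,* $\ \sum_{k=1}^K R_k(S)\le5nK$.

**PROOF.** The arriving items contribute at most $nK$. Suppose that $b\neq s_t$ moves from rank $r'$ to a rank $r<r'$ at step $t$, with $r\le K$. It contributes $\min(r',K+1)-r$. Of the first $\min(r',K+1)-1$ items at time $t-1$, at most $r-1$ precede $b$ at time $t$, and $b$ overtakes the others. It therefore suffices to count the triples $(t,a,b)$ in which $b\in Top_K(t)$ overtakes $a\in Top_K(t-1)$.

Charge each triple to the line $\ell_{a,t-1}$. Fix a line, and let $t^*$ be the last step at which it is charged. That step gives at most $K$ charges. By Lemma 4(b), the earlier charges come from distinct items $b$, all of which precede $a$ at time $t^*-1$. There are fewer than $K$ such items. So each of the at most $2n$ lines is charged at most $2K$ times. $\square$

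In particular, for any one stream, at least half of the values $k\le K$ have churn at most $10n$.

### 3.4 An Upper Bound for Every k

We first cut the stream into parts that involve only $O(k)$ lines, as Agarwal *et al.* [1] do for levels of segments. If $n<k$, or if fewer than $k$ distinct items occur, there are no silent entries and $R_k(S)\le n$. Otherwise let $t_0$ be the first time at which the list has $k$ items. There are no silent entries up to $t_0$. A line is *listed* at time $t$ if it is $\ell_{s,t}$ for some $s\in Top_k(t)$.

**LEMMA 5.** *Apart from at most $13n/k$ exceptional steps, the steps after $t_0$ can be divided into at most $14n/k$ blocks of consecutive steps with the following properties. Each block has fewer than $k$ steps and fewer than $k$ switches. At most $4k$ different lines are listed during it, including at the time before its first step.*

**PROOF.** Give step $t$ the load
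$$1+(\text{number of switches at }t)+\frac1k\sum_{i=k}^{2k}|Top_i(t)\setminus Top_i(t-1)|.$$
By Lemma 4 and Theorem 3 the total load is at most $n+2n+10n$. Scan the steps in order. Whenever the accumulated load reaches $k$, declare the current step exceptional and start a new block after it. Every block then has load less than $k$.

An item that starts the block outside $Top_{2k}$ and reaches $Top_k$ contributes more than 1 to the load. So at most $3k$ items appear in the list during the block. With fewer than $k$ switches, they use at most $4k$ lines. $\square$

The exceptional steps contribute at most $13n$ to the churn. Inside a block we use Dey's argument with concave chains and crossings [8], with one addition. When $r$ lines are exchanged for $r$ others in a single step, any pairing of them gives valid chains. This lets us draw $r^2$ edges instead of $r$.

We need the crossing lemma [2, 3]: a straight-line drawing in general position of a simple graph with $V$ vertices and $e\ge4V$ edges has at least $e^3/(64V^2)$ crossing pairs of edges.

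**LEMMA 6.** *Let $x_0<\dots<x_T$, and let $A_0,\dots,A_T$ be subsets of a set of at most $M$ nonvertical lines, where $T\le M$. Let $O_t\subseteq A_{t-1}\setminus A_t$ and $I_t\subseteq A_t\setminus A_{t-1}$ both have size $r_t$. Suppose that every line of $O_t$ is strictly below every line of $I_t$ at $x_{t-1}$ and strictly above it at $x_t$. Suppose also that*
$$|A_0|+\sum_{t=1}^T|A_t\setminus(A_{t-1}\cup I_t)|\le M.\tag{4}$$
*Then $\sum_tr_t\le8M^{5/4}$.*

**PROOF.** Perturb the lines so that no two are parallel and no three are concurrent. Put $r=\lceil M^{1/4}\rceil$. From each of $O_t$ and $I_t$ take $\lfloor r_t/r\rfloor$ disjoint groups of $r$ lines. Pair the groups of $O_t$ with those of $I_t$, and join paired groups completely. Two lines cross only once, so this gives a simple graph with $e=r^2\sum_t\lfloor r_t/r\rfloor$ edges.

Draw the graph with straight edges, placing each line at the point (slope, intercept). The *apex* of an edge is the intersection point of its two lines. Two edges cross exactly when some line through both apexes has, for each of the two edges, a slope strictly between the slopes of that edge's lines.

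Choose a perfect matching between each pair of groups, and extend these to a perfect matching between $O_t$ and $I_t$. We claim that at most $\frac52M^2$ pairs of chosen edges cross.

Start a chain at $x_0$ on each line of $A_0$, and at $x_t$ on each line of $A_t\setminus(A_{t-1}\cup I_t)$. Consider a chain that is on $\ell\in A_{t-1}$ at $x_{t-1}$. If $\ell\in A_t$, it continues along $\ell$. If $\ell\in O_t$, it turns at the apex onto the partner of $\ell$. Otherwise it stops. By (4) there are at most $M$ chains. Each is the graph of a concave function, and no line is used by two chains at the same abscissa. The apex of each chosen edge is a corner of a chain.

Suppose that two chosen edges cross, with apexes $v$ and $v'$ on the chains $\gamma$ and $\gamma'$. The line $vv'$ is strictly above $\gamma$ except at $v$, and strictly above $\gamma'$ except at $v'$. So $\gamma\ne\gamma'$, and the segment $vv'$ is an edge of the upper convex hull of $\gamma\cup\gamma'$. For a fixed pair of chains, the open $x$-intervals spanned by these segments are therefore disjoint.

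At most four of the intervals contain the abscissa of an endpoint of $\gamma$ or $\gamma'$. On each of the others both chains are defined and change order, so they meet. A meeting point is the intersection of two of the lines, and it determines the pair of chains. The number of crossings is thus at most $4\binom M2+\binom M2$, which proves the claim.

Now choose the matchings between groups uniformly and independently. Two crossing edges have no common vertex, so both are chosen with probability at least $1/r^2$. The whole graph therefore has at most $\frac52r^2M^2$ crossings. By the crossing lemma, $e\le4M$ or $e^3\le160r^2M^4$. In both cases $e\le6r^{2/3}M^{4/3}$, and
$$\sum_tr_t\le rT+\frac er\le2M^{5/4}+6M^{5/4}.\qquad\square$$

**THEOREM 4.** *For every stream of length $n$ and every $k\ge1$,* $\ R_k(S)=O(nk^{1/4})$.

**PROOF.** In a block of Lemma 5, let $x_t=t+\eta$ and let $A_t$ be the set of lines listed at time $t$. Let $I_t$ consist of the lines $\ell_{b,t}$ of the items that enter silently at step $t$. At least as many items leave at that step. Let $O_t$ consist of the lines $\ell_{a,t-1}$ of $|I_t|$ of them.

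Each such $b$ overtakes each such $a$, so Lemma 4(b) gives the required order of the lines. Every line of $A_t\setminus(A_{t-1}\cup I_t)$ comes from a switch, so the left side of (4) is at most $2k$. By Lemma 6 with $M=4k$, the block has $O(k^{5/4})$ silent entries. There are $O(n/k)$ blocks, and all other entries number $O(n)$. $\square$

### 3.5 Equivalence with the k-Set Problem

Theorem 2 bounds the churn from below in terms of $F$. A converse is not immediate, because the lines of a stream appear and disappear, whereas those of a sweep are permanent. We handle this by subdividing time repeatedly.

**THEOREM 5.** *For every stream of length $n$ and all integers $k,p\ge1$,*
$$R_k(S)=O\big(n\,k^{1/p}\,(2F(4k,n))^p\big),$$
*with an absolute implied constant.*

**PROOF.** Write $F=F(4k,n)$. Fix a block of Lemma 5, and consider only the at most $4k$ lines listed during it.

Let $P$ be any set of these lines, and let $1\le\kappa<|P|$. We first show that, as $t$ increases, the set of the $\kappa$ lowest lines of $P$ under $\prec_t$ has at most $F|P|$ entries, and equally many exits. Let $z_t$ be the midpoint of the $\kappa$-th and $(\kappa+1)$-th lowest values at $t+\eta$. It increases with $t$, since all the lines do. Moreover,
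$$\frac{t+\eta-j+1}{c}<z_t\iff(j-1)+cz_t>t+\eta.$$
So the points $(z_t,t+\eta)$ form a sweep in the integer lines $u=(j-1)+cz$, and its turnover is the number of entries.

Call a line *live* at time $t$ if it equals $\ell_{s,t}$ for its item $s$. For an interval $J$ of times in the block, call a line *short* if it is live at some but not all times of $J$. Call it *moving* if it is live throughout $J$ and listed at some but not all times of $J$. Let $\sigma(J)$ and $\lambda(J)$ be the numbers of short and moving lines. Divide the steps of $J$ into at most $Q$ intervals $J_i$, where consecutive intervals share an end time. We claim that
$$\sum_i\lambda(J_i)\le2F\lambda(J)+4Q\sigma(J).\tag{5}$$

Put $\sigma=\sigma(J)$, and let $P$ be the set of moving lines of $J$. A moving line of $J_i$ is either short in $J$ or belongs to $P$. The short lines contribute at most $Q\sigma$.

At each time of $J$, the listed members of $P$ are its lowest ones. Exactly $k$ lines are listed, and outside $P$ only the short lines change status. So the number of listed members of $P$ stays in a fixed range $[\kappa_0,\kappa_0+\sigma]$. A line of $P$ that is moving in $J_i$ thus has rank at most $\kappa_0+\sigma$ in $P$ at some time of $J_i$, and rank greater than $\kappa_0$ at some time of $J_i$. There are three cases for its rank at the start of $J_i$.

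1. The rank exceeds $\kappa_0+2\sigma$. Then during $J_i$ the line enters the set of the $\kappa$ lowest for each of the $\sigma+1$ values $\kappa\in[\kappa_0+\sigma,\kappa_0+2\sigma]$. Over all $i$, this case occurs at most $(\sigma+1)F|P|/(\sigma+1)=F|P|$ times.
2. The rank is at most $\kappa_0-\sigma$. Then the line leaves the set of the $\kappa$ lowest for each $\kappa\in[\kappa_0-\sigma,\kappa_0]$. This case also occurs at most $F|P|$ times.
3. The rank lies in $(\kappa_0-\sigma,\kappa_0+2\sigma]$. There are at most $3\sigma$ such lines for each $i$.

This proves (5).

Take $Q=\lceil k^{1/p}\rceil$ and subdivide the block $p$ times, as evenly as possible, so that the final intervals are single steps. Let $\Lambda_d$ be the sum of $\lambda$ over the intervals at depth $d$. A switch ends at most one line and starts one, so the sum of $\sigma$ at any depth is at most $2k$. Hence $\Lambda_0\le4k$ and $\Lambda_{d+1}\le2F\Lambda_d+8Qk$, which gives $\Lambda_p\le12Qk(2F)^p$.

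An item that enters the list either switches at that step or has a moving line in that step. So the block has at most $k+\Lambda_p$ entries. Summing over the $O(n/k)$ blocks, and adding the $O(n)$ entries outside them, completes the proof. $\square$

**COROLLARY 1.** *Let $R(n)$ be the maximum of $R_k(S)$ over all $k$ and all streams of length $n$. Then $R(n)=n^{1+o(1)}$ if and only if the $k$-set conjecture holds on polynomial grids.*

**PROOF.** By Section 2, the conjecture is equivalent to $F(G)=G^{o(1)}$. Suppose that it holds. We may assume $k\le n$, so Theorem 5 gives $R(n)\le n^{1+1/p+o(1)}$ for every fixed $p$. A stream of distinct items gives $R(n)\ge n$. Conversely, Theorem 2 with $k=G^{200}$ and $n=k^2$ gives $F(G)=O(R(n)/n)$. $\square$

In the same way, the unrestricted $k$-set conjecture and Theorem 5 together imply $R_k(S)\le n\,k^{o(1)}$, uniformly in $n$.

## 4. A STABLE LIST IN PRACTICE

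The streams of Theorem 2 make the same items cross rank $k$ many times. An application that tolerates some extra items can avoid this by hysteresis, a standard way of trading fit for stability (compare [7]). Algorithm 1 admits an item when it reaches rank $k$, and removes it only when it falls behind rank $l\ge k$. It reads the exact ranking from the border summaries of [5], so it reduces the number of reported changes but not the memory.

---
**Algorithm 1** *LazyList*$(k,l)$

```
1: A ← ∅
2: while a new item s_t arrives do
3:    update the max-frequency ranking
4:    insert into A every item of Top_k(t) that is missing
5:    delete from A every item outside Top_l(t)
6: end while
```
---

**LEMMA 7.** *LazyList maintains $Top_k(t)\subseteq A\subseteq Top_l(t)$. On every stream of length $n$ it makes at most $5nl/(l-k+1)$ insertions.*

**PROOF.** The inclusions are immediate. An inserted item was outside $Top_l$ at its last deletion, or at time 0 if it has never been deleted. Since then it has entered $Top_i$ for each $i=k,\dots,l$. Different insertions of an item use disjoint periods of time. So the number of insertions, multiplied by $l-k+1$, is at most $\sum_{i\le l}R_i(S)$. By Theorem 3 this is at most $5nl$. $\square$

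For $l=2k$ there are at most $10n$ insertions. For $l=\lceil(1+\varepsilon)k\rceil$ with $0<\varepsilon\le1$ there are $O(n/\varepsilon)$. In both cases no top-$k$ item is ever missing from the list.

## 5. CONCLUSIONS AND FUTURE WORK

Giving each item its own window has a cost in stability that fixed windows and exponential decay do not have. For large $k$ and $n\ge k^2$, the worst-case number of changes per arrival lies between $2^{\Omega(\sqrt{\log k})}$ and $O(k^{1/4})$. We have not determined the exact order. We have shown that near-linear total churn is equivalent to the $k$-set conjecture on polynomial grids. The cost falls to a constant per arrival for most values of $k$, and for every $k$ if the list may be longer by a constant factor.

We did not optimize the constants in Theorem 2, and its streams need very large $k$. It would be useful to know the churn for moderate $k$, and for streams of independent draws. Another question is whether a minimum window length changes the bounds.
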